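# Stored Shuffles: A √n Barrier for Re-Partitioned Coordinate Descent with Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The SySCD algorithm of Ioannou, Mendler-Dünner and Parnell speeds up CoCoA by drawing a new random partition of the coordinates in every round. We ask whether this shuffling can be saved by drawing a few partitions once and reusing them. We consider exact local solves, a quadratic data term and normalized data. The number of threads, the number of stored partitions and the strong convexity parameter are held fixed.

We construct a box-constrained ridge regression problem in $n$ variables, chosen before the partitions are drawn, on which reuse fails. With probability $0.99$, every schedule that returns to each stored partition at bounded intervals needs $\Omega(\sqrt n)$ rounds to reduce the error by a factor $n$. Fresh partitions need $O(\log n)$ rounds. The reason is that the iterates learn the stored partitions and then remember them. We also prove that, with at least two stored partitions, such schedules need only $O(\sqrt n\log n)$ rounds for any strongly convex separable term. The exponent $1/2$ is therefore exact.

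## 1 Introduction

Parallel coordinate descent runs efficiently when each thread works on its own block of coordinates and threads synchronize rarely. Keeping the blocks fixed, however, can cost many additional epochs. SySCD [1] recovers much of this loss by assigning the coordinates to threads afresh in every round.

Re-partitioning has its own cost. The authors of SySCD count shuffling among their four system bottlenecks. They keep the partition static across numa nodes, and they regard re-partitioning as unaffordable on a cluster. A natural improvement is to draw $R$ random partitions in advance, lay out the data once for each, and cycle through them. This needs at most $R$ copies of the data and no further shuffling. We determine how much of the benefit of re-partitioning it preserves.

*Setup.* We study the objective of [1] with a quadratic data term:

$$
\min_{\alpha\in\mathbb R^n}F(\alpha),\qquad F(\alpha)=\tfrac12\|A\alpha\|^2+\sum_{i}g_i(\alpha_i). \tag{1}
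$$

The columns $x_i$ of $A\in\mathbb R^{d\times n}$ have norm at most one. Each $g_i$ is closed, proper and $\mu$-strongly convex, and may contain a constraint. Up to scaling, this covers the elastic net and the duals of $L_2$-regularized logistic regression and smoothed support vector machines. We write $\alpha^\star$ for the minimizer and $\varepsilon_t=F(\alpha^t)-F(\alpha^\star)$.

**Contributions.** In this summary the number of threads, $R$ and $\mu$ are fixed, and local subproblems are solved exactly.

1. We show that *no fixed number of stored partitions replaces fresh ones* (Theorem 1). On a box-constrained quadratic, the relative error stays above order $n^{-1/2}$ for order $\sqrt n$ rounds. This holds for every schedule that revisits each partition within a fixed window, even one chosen with full knowledge of the problem and the partitions.
2. We show that *two stored partitions already attain this limit* (Theorem 2). With high probability, the error halves within $O(\sqrt n)$ changes of partition, for any problem of the form (1). The guarantee in [1] allows order $n$ rounds.
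3. We show that the slowdown requires both non-smooth $g_i$ and high dimension. For uniformly smooth $g_i$, or for fixed $d$, reuse costs at most a logarithmic factor.

## 2 Background

CoCoA [2] replaces the data term by a block-separable upper bound, so that the blocks can be optimized independently. Its guarantees hold for every partition. The analysis of SySCD inherits them, and hence does not distinguish static from dynamic partitioning. The effect of re-partitioning is left open in [1].

The closest work is that of Mendler-Dünner and Lucchi [3]. They analyze *fresh* partitions for smooth objectives through the expected inverse of a block-diagonal preconditioner. Their uniformly correlated example shows a large gap between static and fresh partitions. Tu et al. [4] had found a similar gap for block Gauss–Seidel. A stored pool of partitions lies between these two regimes.

The results on *reusing* randomness in related methods are positive. For linear systems, a finite collection of random sketches or blocks can match the rate of fresh sampling [5, 6]. Jin et al. [7] modify variance-reduced methods so that samples can be reused across subproblems. Theorem 1 shows that unmodified CoCoA behaves differently once constraints are present.

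Communication lower bounds such as [8, 9] apply to broad classes of algorithms and are governed by condition numbers. Our bound concerns one algorithm and compares two ways of supplying it with randomness. The idea that an iteration can become correlated with a reused random object is familiar from attacks on linear sketches [10] and from overfitting in stochastic convex optimization [11]. Here the correlation has to arise within a strongly convex generalized linear model and persist for polynomially many rounds. We know of no earlier bound of either kind, upper or lower, that is specific to stored partitions and non-smooth $g_i$.

## 3 Bottleneck Analysis

There are $K$ threads, with $2\le K\le n$. A *random partition* assigns each coordinate to a thread independently and uniformly. A *pool* consists of $R$ independent random partitions, and a *schedule* selects one of them in every round.

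A schedule is *$W$-fair* if every $W$ consecutive rounds use all $R$ partitions. Cycling through the pool is $R$-fair. Permuting the pool anew in each cycle, or keeping each partition for a fixed number of rounds, is also fair for a suitable $W$. A *switch* is a round that uses a different member of the pool than the preceding round.

Let $\Delta_{[k]}$ denote the part of $\Delta$ that belongs to thread $k$. In round $t$, thread $k$ minimizes

$$
\langle A\alpha^{t-1},A\Delta_{[k]}\rangle+\tfrac K2\|A\Delta_{[k]}\|^2+\sum_{i\text{ in thread }k}g_i(\alpha_i^{t-1}+\Delta_i), \tag{2}
$$

and then $\alpha^t=\alpha^{t-1}+\Delta$. This is the SySCD subproblem [1, Appendix A.2] on one numa node, with bucket size one and $T_2=1$, solved exactly. Our $K$ is called $P$ there.

Suppose a partition sends coordinate $i$ to thread $k(i)$. Let $B\in\mathbb R^{dK\times n}$ have columns $\sqrt K\,(\delta_{k(i)}-\frac1K\mathbf 1)\otimes x_i$, where $\delta_k$ is the $k$th unit vector of $\mathbb R^K$. Then

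$$
\|Bu\|^2=K\sum_k\|Au_{[k]}\|^2-\|Au\|^2 .
$$

For a random partition, the columns of $B$ are independent, have mean zero, and have squared norm at most $K-1$. Summing (2) over the threads shows that a round is a proximal point step:

$$
\alpha^t=\arg\min_\alpha\;F(\alpha)+\tfrac12\|B_t(\alpha-\alpha^{t-1})\|^2 . \tag{3}
$$

Put $z_t=B_t(\alpha^{t-1}-\alpha^t)$. Then $B_t^\top z_t\in\partial F(\alpha^t)$, and convexity gives

$$
\varepsilon_{t-1}-\varepsilon_t\ge\|z_t\|^2,\qquad
\varepsilon_t\le\langle z_t,B_t(\alpha^{t-1}-\alpha^\star)\rangle-\|z_t\|^2 . \tag{4}
$$

The next two propositions serve as reference points. They use standard arguments, given in Appendix A.1.

**Proposition 1.** *Every sequence of partitions satisfies $\varepsilon_t\le\big(1-\frac{\mu}{\mu+K\|A\|^2}\big)^t\varepsilon_0$. Fresh random partitions satisfy $\mathbb E\,\varepsilon_t\le\big(1-\frac{\mu}{\mu+K-1}\big)^t\varepsilon_0$.*

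The first bound is the guarantee of [1] in our setting. Note that $\|A\|^2$ can be as large as $n$.

**Proposition 2.** *Suppose that every $g_i$ is also $L$-smooth on $\mathbb R$. Let $\delta\in(0,1)$ and $\lambda=20K\log(6dKR^2/\delta)$. With probability at least $1-\delta$ over the pool, every switch $t$ of every schedule satisfies*

$$
\varepsilon_t\le\Big(1+\frac{\mu}{3L+2\lambda}\Big)^{-1}\varepsilon_{t-2}.
$$

A slow instance must therefore meet three requirements.

**(R1) Correlation.** By (4), progress is slow only if $\|B_t(\alpha^{t-1}-\alpha^\star)\|^2$ is much larger than the error. The iterate has to be strongly correlated with the partition that is about to be used.

**(R2) Non-smoothness.** By Proposition 2, unconstrained ridge regression cannot sustain such a correlation.

**(R3) Memory.** The problem and the starting point are fixed before the pool is drawn. The iterates must find the correlation themselves, and keep it although strong convexity pulls them towards the optimum.

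## 4 A Hard Instance

The instance has three kinds of components. We explain their roles here and specify them in Appendix A.2. All coordinates are nonnegative, and the optimum is $\alpha^\star=0$.

### 4.1 Stores

Order $n$ coordinates, the *stores*, share one feature, half of them with sign $+$ and half with sign $-$. Each has a linear cost $c$ of order $\sqrt n$. Thread 1 is the *home* of the positive stores, and thread 2 is the home of the negative ones.

Suppose that each sign carries a total mass of order $n$, all of it in the home thread. The two masses cancel in $A\alpha$, and the error is of order $n^{3/2}$. Removing both together would be easy. In (2), however, each thread pays a quadratic penalty for changing the shared feature, so it removes only order $c$ of mass per round. Draining the stores takes order $\sqrt n$ rounds.

A fresh partition ends this at once, because positive and negative mass then meet inside every thread. With a pool, a fraction of about $K^{-R}$ of the stores is at home in all partitions. We will keep the mass on these stores.

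### 4.2 Latches

Strong convexity tends to spread the mass over all stores that are currently at home. To prevent this, we attach to each store a *latch*, a bounded number of coordinates that holds one bit. A latch that is off stays exactly at zero. A latch that is on oscillates and pulls mass into its store.

The oscillation is powered by the draining itself. The shared feature exerts opposite forces in threads 1 and 2, so a weakly coupled coordinate is alternately released and clamped to zero as it moves between them. Clamping one coordinate pushes another along a nearly flat direction of the objective, which amplifies the signal. Only a small constant fraction of the latches is placed correctly for this to work, and that suffices.

### 4.3 Timers

A bounded number of *timers* run the first $W+1$ rounds. They fill the stores and then reduce the mass so quickly that a store which has once left home is never refilled. They also hold the latches off until every partition has been used. At that moment the nonzero stores are exactly those that are always at home, and only their latches can turn on.

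### 4.4 Convergence Analysis

**Theorem 1 (Lower bound).** *Let $K\ge2$, $W\ge R\ge2$ and $\mu>0$. There are $c_0>0$ and $n_0$, depending only on these parameters, such that the following holds for every $n\ge n_0$. There are a starting point and an instance of (1) with $d\le n$ and*

$$
g_i(a)=\tfrac\mu2a^2+c_ia\ \text{ on an interval }[0,\bar\alpha_i],\qquad g_i(a)=\infty\ \text{ elsewhere},
$$

*such that, with probability at least $0.99$ over the pool, iteration (2) under every $W$-fair schedule satisfies*

$$
\varepsilon_t\ \ge\ \frac{c_0}{\sqrt n}\,\varepsilon_0>0\qquad\text{for all }t\le c_0\sqrt n .
$$

*There is also an instance of this form on which, with probability at least $c_0$, the cyclic schedule spends $c_0\sqrt n$ consecutive rounds above this error level without halving the error.*

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ with the following property. Fix any instance of (1), a starting point with $\varepsilon_0<\infty$, integers $R\ge2$ and $J\ge1$, and $\delta\in(0,1)$. Let*

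$$
\kappa=\frac{CK}{\mu}\Big(\min\{\sqrt n,\ dK\log(2n)\}+\log\frac{eR^2J}{\delta}\Big).
$$

*With probability at least $1-\delta$ over the pool, the following holds for iteration (2) under every schedule and for every $0\le j<J$. Once the error is at most $2^{-j}\varepsilon_0$, it is at most $2^{-j-1}\varepsilon_0$ after $\lceil2\kappa\rceil+1$ further switches.*

*Proof sketch.* For Theorem 1 we analyze the timers, the shared feature and the latches separately, and combine them by induction on the round. The correctly placed latches can hold more mass than is available. As a result, no mass reaches a store that will later leave home.

For Theorem 2, note that $\alpha^{t-1}$ is a Lipschitz function of $B_{t-1}^\top z_{t-1}$, whatever the earlier history was. If progress is slow, then $z_{t-1}$ is small. The iterate then lies in a set of small Gaussian width that does not depend on the next partition. A chaos inequality bounds $B_t$ uniformly on this set, and (4) shows that the error is small. Complete proofs are in Appendices A.2 and A.3. ∎

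## 5 Comparison of Partitioning Schemes

The table shows the worst-case number of rounds needed to reduce the error by a factor $n$ with probability $0.9$. We fix $K,R,W,\mu$ and, where it applies, $L$. We assume $d\le n$.

| Scheme | Problem class | Rounds |
|---|---|---|
| Any partitions, guarantee of [1] | (1) | $O(n\log n)$ |
| Fresh partitions | (1) | $O(\log n)$ |
| Pool, $R\ge2$, fair schedule | smooth $g_i$, or fixed $d$ | $O(\log^2n)$ |
| Pool, $R\ge2$, fair schedule | (1) | $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$ |

**Remark 1 (Fairness).** Some restriction on the schedule is needed in Theorem 1. Suppose each partition is used for $m$ consecutive rounds and never again. By (4),

$$
\varepsilon_t\le\tfrac12\|B_t(\alpha^{t-1}-\alpha^\star)\|^2-\tfrac12\|B_t(\alpha^t-\alpha^\star)\|^2 .
$$

Each partition is independent of the point at which its run starts. Telescoping over each run therefore gives $\mathbb E\,\varepsilon_{mR}\le\big(\frac{K-1}{\mu m}\big)^R\varepsilon_0$. The error level of Theorem 1 is then reached in $O(n^{1/(2R)})$ rounds. Using up the stored partitions one after another can thus be polynomially faster than cycling through them.

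**Remark 2 (Scope).** The bounds match in their dependence on $n$ only, and $c_0$ is very small. Theorem 1 is a worst-case statement about exact local solves. It limits any guarantee that assumes only a relative accuracy of the local solver, since exact solves have every such accuracy. It does not cover a specific inexact solver, or independent sampling from the pool, which is not $W$-fair for any fixed $W$.

## 6 Conclusion

We have determined the worst-case dependence on $n$ of exactly solved CoCoA rounds when a fixed pool of random partitions is reused in a fair order. Two partitions bring the guaranteed time to halve the error from order $n$ down to order $\sqrt n$. No larger fixed pool improves this order, whereas fresh partitions remove the dependence on $n$. The repeated shuffling in SySCD therefore provides a guarantee that cycling through stored shuffles cannot provide.

## References

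[1] N. Ioannou, C. Mendler-Dünner, T. Parnell. SySCD: A system-aware parallel coordinate descent algorithm. NeurIPS, 2019. arXiv:1911.07722.

[2] V. Smith, S. Forte, C. Ma, M. Takáč, M. I. Jordan, M. Jaggi. CoCoA: A general framework for communication-efficient distributed optimization. JMLR, 2018.

[3] C. Mendler-Dünner, A. Lucchi. Randomized block-diagonal preconditioning for parallel learning. ICML, 2020. arXiv:2006.13591.

[4] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, B. Recht. Breaking locality accelerates block Gauss–Seidel. ICML, 2017.

[5] D. Needell, E. Rebrova. On block Gaussian sketching for the Kaczmarz method. arXiv:1905.08894.

[6] M. Dereziński, D. Needell, E. Rebrova, J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673.

[7] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv:2509.02526.

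[8] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[9] J. D. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595.

[10] M. Hardt, D. P. Woodruff. How robust are linear sketches to adaptive inputs? STOC, 2013.

[11] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[13] F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. Comm. Pure Appl. Math., 2014. arXiv:1207.0235.

[14] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Appendix

### A.1 Reference Rates

*Proof of Proposition 1.* Let $u=\alpha^{t-1}-\alpha^\star$ and $s\in[0,1]$. Comparing with $\alpha^{t-1}-su$ in (3) gives

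$$
\varepsilon_t\le(1-s)\varepsilon_{t-1}-\tfrac\mu2s(1-s)\|u\|^2+\tfrac{s^2}2\|B_tu\|^2 .
$$

We always have $\|B_tu\|^2\le\chi\|u\|^2$ with $\chi=K\|A\|^2$. For a fresh partition, the same holds in conditional expectation with $\chi=K-1$. Take $s=\mu/(\mu+\chi)$. ∎

*Proof of Proposition 2.* We use the following case of the matrix Bernstein inequality [12]. If $y_i\in\mathbb R^m$ are independent, $\|y_i\|^2\le b$ and $\sum_i\mathbb Ey_iy_i^\top\preceq I$, then $\|\sum_i(y_iy_i^\top-\mathbb Ey_iy_i^\top)\|\le\frac12$ except with probability $2me^{-1/(10b)}$.

Take two distinct members of the pool, and stack their matrices $B,B'$ and $A$ into a matrix $G$. Its columns are $\chi_i\otimes x_i$. The vectors $\chi_i\in\mathbb R^{2K+1}$ are independent, $\|\chi_i\|^2\le2K$, and $\Pi=\mathbb E\chi_i\chi_i^\top$ is an orthogonal projection.

Apply the inequality to $y_i=\chi_i\otimes(AA^\top+\lambda I)^{-1/2}x_i$ with $b=2K/\lambda$, and take a union bound over ordered pairs. Write $Q(v)=v^\top(I\otimes AA^\top)v$. With probability at least $1-\delta$,

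$$
\big|\,\|G^\top v\|^2-Q(v)\big|\le\tfrac12\big(Q(v)+\lambda\|v\|^2\big)\qquad\text{for all }v\in\operatorname{range}(\Pi\otimes I).
$$

At a switch $t$, apply this to $v'=(z_t,0,0)$ and $v=(z_t,-z_{t-1},-A\Delta)$, where $\Delta=\alpha^t-\alpha^{t-1}$. With $g=\sum_ig_i$, we have $G^\top v'=\nabla F(\alpha^t)$ and $G^\top v=\nabla g(\alpha^t)-\nabla g(\alpha^{t-1})$. Since $Q(v')\le Q(v)$,

$$
2\mu\varepsilon_t\le\|\nabla F(\alpha^t)\|^2\le3\|G^\top v\|^2+2\lambda\|v\|^2 .
$$

Smoothness sharpens the first inequality of (4) to

$$
\varepsilon_{t-1}-\varepsilon_t\ge\|z_t\|^2+\tfrac12\|A\Delta\|^2+\tfrac1{2L}\|G^\top v\|^2 .
$$

Together with (4) for round $t-1$, this gives $2\mu\varepsilon_t\le(6L+4\lambda)(\varepsilon_{t-2}-\varepsilon_t)$. ∎

### A.2 Proof of Theorem 1

We first fix the first $W$ entries of the schedule and build a *module* that is slow, with constant probability, for all fair continuations. The final instance is a direct sum of modules.

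We allow columns of norm at most $2$ and give every coordinate the curvature $h=4\mu$. Dividing $A$ by $2$ and every $g_i$ by $4$ restores the normalization without changing the iterates.

#### A.2.1 The module

Define the constants

$$
\bar p=\frac{4^{-W}}{3K},\quad
\theta=\frac{\bar p}{10K^2},\quad
D=\Big\lceil\frac{h(K+1)}{\theta^3}\Big\rceil,\quad
\eta=K^{-R(3D+1)}\,\frac{\theta\,4^{-W}}{h+K},\quad
\bar s=2\eta^{1-W}.
$$

Three more constants, $\Gamma$, $\Lambda$ and $C_1\ge1$, are chosen below in this order. For a large integer $N$, put $c=C_1\sqrt N$ and $\beta=2\Gamma/c$.

Until the final step, constants in $O(\cdot)$ depend only on $K,R,W,\mu$. In particular, they do not depend on $\Lambda$, $C_1$ or the round. Terms $o(\cdot)$ refer to $N\to\infty$ with all constants fixed.

*Gadgets.* There are three global features $e_0,e_+,e_-$. For each sign $\sigma\in\{+,-\}$ there are $N$ gadgets, each with three private features $e_1,e_2,e_3$. All features are orthonormal. A gadget has the following coordinates.

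| Type | Number | Column | Cost $c_i$ | Upper bound |
|---|---|---|---|---|
| $s$ | $1$ | $\sigma e_0-e_3$ | $c$ | $\bar s$ |
| $p$ | $D$ | $\sigma\beta e_0+e_1+e_2$ | $\beta c+\theta^3$ | $\bar p/D$ |
| $q$ | $D$ | $-\sigma\beta e_0+e_1+\theta e_2$ | $\beta c+\theta^3$ | $1/D$ |
| $r$ | $D$ | $-\sigma\beta e_0-e_1+\theta e_3+e_\sigma/N$ | $\beta c+\theta^3$ | $(K+1)/D$ |

The coordinate $s$ is the store, and the others form the latch. The letters $p,q,r$ also denote the sums of the coordinates of each type. Thus $p\le\bar p$, $q\le1$ and $r\le K+1$. All gadget coordinates start at zero.

For sign $+$, thread 1 is *home* and thread 2 is *away*. For sign $-$ the roles are reversed.

*Target masses.* Call a round *new* if its partition has not been used before. Let $R_t$ be the number of new rounds up to round $t$. By fairness, $R_t=R$ for $t\ge W$. For $1\le t\le W+1$ define

$$
M_t=K^{-R_t}\eta^{t-W}N,\qquad
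I_t=\begin{cases}M_t&\text{if round }t\text{ is new},\\ M_t-M_{t-1}&\text{otherwise.}\end{cases}
$$

Set $M_0=0$, set $I_t=0$ for $t>W+1$, and write $M=M_{W+1}=K^{-R}\eta N$.

*Timers.* Let $\rho=(K-1)/(h+K)$. A timer with direction $y$, height $Y$ and expiry $j$ has a private feature $e_*$ and two coordinates:

- a clock $a\in[0,\Lambda N]$, with column $e_*$ and cost $0$;
- an output $b\in[0,Y]$, with column $y-e_*$ and cost $\frac12(\rho^{j-2}+\rho^{j-1})\Lambda N$.

Both start at their upper bounds. Each sign $\sigma$ has $W+2$ timers:

- for each $1\le t\le W+1$, one with direction $\sigma\operatorname{sgn}(I_t)e_0$, height $|I_t|$ and expiry $t$;
- one with direction $e_\sigma$, height $\bar sN$ and expiry $W$.

All costs are nonnegative, so $\alpha^\star=0$ and $F(\alpha^\star)=0$.

*The good event.* The *pattern* of a gadget lists the threads of its $3D+1$ coordinates in the $R$ partitions. We assume the following.

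- **(G1)** In every partition, each timer has its output in the home thread of its sign and its clock in the away thread.
- **(G2)** For each sign, every pattern occurs $K^{-R(3D+1)}N\pm2\sqrt N$ times.

The variances of all the pattern counts sum to at most $2N$, so (G2) has probability at least $1/2$. The two events are independent. Both therefore hold with probability at least $\pi_0=\frac12K^{-4R(W+2)}$. The rest of the analysis of the module is deterministic.

*Forces.* In round $t$, the *view* of thread $k$ is $\hat\alpha=\alpha^{t-1}+K\Delta_{[k]}$. That is,

$$
\hat\alpha_i=\begin{cases}K\alpha_i^t-(K-1)\alpha_i^{t-1}&\text{if }i\text{ is in thread }k,\\ \alpha_i^{t-1}&\text{otherwise.}\end{cases}
$$

The *force* on coordinate $i$ is $\varphi_i=-x_i^\top A\hat\alpha-h\alpha_i^t-c_i$, computed in the view of its own thread. The optimality conditions of (2) are

$$
\varphi_i>0\ \Rightarrow\ \alpha_i^t=\bar\alpha_i,\qquad\varphi_i<0\ \Rightarrow\ \alpha_i^t=0. \tag{5}
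$$

The *price* in thread $k$ is $\omega_k=-e_0^\top A\hat\alpha$, computed in the view of that thread. Write $x_{i,0}=e_0^\top x_i$. Every view satisfies $|\hat\alpha_i|\le K\bar\alpha_i$. Hence there is a constant $\Gamma$, independent of $\Lambda$ and $C_1$, such that every gadget coordinate in thread $k$ satisfies

$$
\big|\varphi_i-(x_{i,0}\,\omega_k-|x_{i,0}|\,c)\big|<\Gamma . \tag{6}
$$

Indeed, the remainder consists of the private features, the term $e_\sigma^\top A\hat\alpha/N$, the curvature term and possibly $\theta^3$. All of these are bounded.

#### A.2.2 Timers

**Lemma 1.** *If $\Lambda$ is large enough, the output of a timer with height $Y$ and expiry $j$ satisfies $b_t=Y$ for $t<j$ and $b_t=0$ for $t\ge j$.*

*Proof.* By (G1), the clock and the output are in different threads. The force on the clock vanishes at

$$
a_t=\rho a_{t-1}+\frac{b_{t-1}}{h+K}.
$$

This value is feasible when $\Lambda N\ge Y$, so it is the update. It follows that $0\le a_t-\rho^t\Lambda N\le Y$.

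In every view, the global features have size $O(N)$. The force on the output is therefore

$$
\big(\rho^{t-1}-\tfrac12(\rho^{j-2}+\rho^{j-1})\big)\Lambda N+O(N).
$$

For large $\Lambda$, this is positive when $t<j$ and negative when $t\ge j$. ∎

#### A.2.3 Prices and stores

Let $u_t=e_0^\top A\alpha^t$. By symmetry $u_0=0$. The views average to $\alpha^t$, so $u_t=-\frac1K\sum_k\omega_k$ for $t\ge1$.

Let $S_t^\sigma$ be the total value of the stores of sign $\sigma$ after round $t$. Among the stores that thread $k$ holds in round $t$, let $m_k'$ and $m_k$ be the positive total minus the negative total, before and after the round respectively.

The latches contribute $O(\beta N)=O(\sqrt N)$ to each price. By Lemma 1 and the definition of $\omega_k$,

$$
m_k+\frac{\omega_k}K=m_k'+(\mathbb 1_{k=1}-\mathbb 1_{k=2})I_t-\frac{u_{t-1}}K+O(\sqrt N). \tag{7}
$$

Call a round *regular* if

$$
|\omega_1-c|<\Gamma,\qquad|\omega_2+c|<\Gamma,\qquad|\omega_k|\le c/2\quad(k\ge3).
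$$

Recall that $\beta c/2=\Gamma$. By (5) and (6), after a regular round:

- all coordinates of type $s$ or $p$ outside their home thread are zero;
- all coordinates of type $q$ or $r$ outside their away thread are zero.

Put $\zeta^+=\omega_1-c$ and $\zeta^-=-\omega_2-c$. By (5), a store of sign $\sigma$ in its home thread takes the value

$$
s_t=\operatorname{clip}_{[0,\bar s]}\ \frac{\zeta^\sigma+(K-1)s_{t-1}+\theta\hat r}{h+K}, \tag{8}
$$

where $\hat r$ is taken in the home view.

**Lemma 2.** *Suppose that $u_{t-1}=O(\sqrt N)$, that $m_k'=O(\sqrt N)$ for $k\ge3$, and that*

$$
X^+=m_1'+I_t\quad\text{and}\quad X^-=-m_2'+I_t
$$

*lie in $[M/2,\,3M_1/2]$. If $C_1$ is large compared with the implied constants and $N$ is large, then round $t$ is regular, and*

$$
S_t^\pm=X^\pm-\frac cK+O(\sqrt N),\qquad
|u_t|\le\Big(1-\frac2K\Big)|u_{t-1}|+\sum_{k\ge3}|m_k'|+O(\sqrt N). \tag{9}
$$

*The constant in the last term does not depend on the implied constants in the hypotheses.*

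*Proof.* For $k=1$, the right side of (7) is $X^++O(\sqrt N)$.

If $\omega_1\le c-\Gamma$, then all positive stores in thread 1 are zero, and the left side is at most $c/K=o(N)$. If $\omega_1\ge c+\Gamma$, then the positive stores in thread 1 are full and the negative ones are zero. By (G2), the left side is then at least $\bar sN/K-o(N)=2M_1-o(N)$. Both cases are impossible, so $|\omega_1-c|<\Gamma$. Thread 2 is symmetric.

For $k\ge3$, (5) and (6) show that $m_k\omega_k\ge0$. Hence (7) gives

$$
|\omega_k|\le|u_{t-1}|+K|m_k'|+O(\sqrt N),
$$

which is at most $c/2$ for large $C_1$. So the round is regular, $m_1=S_t^+$ and $m_2=-S_t^-$. The first part of (9) follows from (7). The second follows by summing the prices and using $|\omega_1+\omega_2|<2\Gamma$. ∎

#### A.2.4 Latches

Consider a regular round. The forces on $p$-coordinates in the home thread, and on $q$- and $r$-coordinates in the away thread, are

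$$
\begin{aligned}
\varphi_p&=\hat r-2\hat p-(1+\theta)\hat q-\xi,\\
\varphi_q&=\hat r-(1+\theta)\hat p-(1+\theta^2)\hat q-\xi,\\
\varphi_r&=\hat p+\hat q-(1+\theta^2)\hat r+\theta\hat s-\bar s\,\mathbb 1_{t\le W}-\xi .
\end{aligned} \tag{10}
$$

The first line uses the home view, and the other two use the away view. The term $\bar s\,\mathbb 1_{t\le W}$ comes from the timer with direction $e_\sigma$, whose output the away thread sees one round late. The term $\xi=\theta^3+h\alpha_i^t+o(1)$ depends on the coordinate. By the choice of $D$, it lies in $(0,3\theta^3]$ for large $N$.

**Lemma 3 (Staying off).** *Let round $t$ be regular, and consider a gadget with any pattern whose latch is zero after round $t-1$. If $t\le W$ or $s_{t-1}=0$, then the latch is zero after round $t$.*

*Proof.* In the home view, $\hat q=\hat r=0$ and $\hat p=Kp_t\ge0$. So $\varphi_p<0$ and $p_t=0$.

In the away view, $\hat p=0$, $\hat q=Kq_t$, $\hat r=Kr_t$ and $\hat s\le s_{t-1}$. The hypothesis gives $\theta\hat s\le\bar s\,\mathbb 1_{t\le W}$. If $q_t\ge r_t$, then $\varphi_q<0$. If $r_t\ge q_t$, then $\varphi_r<0$. In either case the larger of $q_t$ and $r_t$ is zero. ∎

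Call a round *joint* if it uses the same member of the pool as round $W+1$, and *split* otherwise. Call a gadget *ideal* if:

- its store is always at home;
- its $r$-coordinates are always away;
- its $p$- and $q$-coordinates are away in joint rounds and at home in split rounds.

This specifies one pattern, whose frequency is controlled by (G2).

**Lemma 4 (Staying on).** *Suppose an ideal gadget has a zero latch and $s_W\ge1/2$ after round $W$. If $t>W$ and rounds $W+1,\dots,t$ are regular, then $r_t\ge4^{-W}$.*

*Proof.* We use induction on $t$, and also show that $p_t=\bar p$ after each split round. Call round $t$ a *boost* if $t=W+1$, or if it is a joint round that follows a split round.

*Boosts.* Here $q_{t-1}=0$ and $p_t=0$. In the away view,

$$
\hat q=Kq_t,\qquad\hat p=-(K-1)p_{t-1}\le0,\qquad\hat s=s_{t-1}\ge0 .
$$

Either $p_{t-1}=\bar p$ or $s_{t-1}\ge1/2$, so $\hat s-\hat p\ge\bar p$.

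Suppose that $q_t<1$, so that some $q$-coordinate has $\varphi_q\le0$. If $r_t=K+1$, then $\hat r\ge K+1$, and $\varphi_q\ge1-K\theta^2-3\theta^3>0$. This is a contradiction. Otherwise some $r$-coordinate has $\varphi_r\le0$. Since $\hat q+\hat r\le K+K(K+1)\le2K^2$,

$$
0\ge\varphi_q+\varphi_r\ge\theta(\hat s-\hat p)-\theta^2(\hat q+\hat r)-6\theta^3\ge10K^2\theta^2-2K^2\theta^2-6\theta^3>0 .
$$

This is again a contradiction, so $q_t=1$.

Now either $r_t=K+1$, or some $\varphi_r\le0$ and $(1+\theta^2)\hat r\ge K-(K-1)\bar p-3\theta^3$. In the second case $r_t\ge\hat r/K\ge1/2$. Thus $r_t\ge1/2$ after every boost.

*Other rounds.* We claim that $\hat r\ge-3\theta$ in the away view. A type whose view is negative has decreased in this round, so one of its coordinates has nonpositive force.

- In a split round, the away view has $\hat p,\hat q,\hat s\ge0$. If $\hat r<0$, then $\varphi_r\le0$ gives $\hat r\ge-3\theta^3$.
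- In a joint round that is not a boost, $\hat p=0$ and $\hat s\ge0$. Suppose $v=\min\{\hat q,\hat r\}<0$. The force on the type attaining the minimum gives $0\ge v-(1+\theta^2)v-3\theta^3$, so $v\ge-3\theta$.

Since $r_t=(1-\frac1K)r_{t-1}+\frac1K\hat r$, the claim yields $r_t+3\theta\ge\frac12(r_{t-1}+3\theta)$.

By fairness and $R\ge2$, runs of joint rounds and runs of split rounds have length at most $W-1$. Round $t$ is therefore at most $2W-3$ rounds after a boost, and

$$
r_t\ge2^{2-2W}-3\theta\ge4^{-W}.
$$

Finally, in a split round the home view has $\hat r=r_{t-1}\ge4^{-W}=3K\bar p$, $\hat q\le0$ and $\hat p\le K\bar p$. So $\varphi_p\ge K\bar p-3\theta^3>0$, and $p_t=\bar p$. ∎

#### A.2.5 Overall bound

Call a gadget *alive at time $t$* if its store was at home in all of rounds $1,\dots,t$, and *dead* otherwise. This status does not change after round $W$. By (G2), each sign has $K^{-R_t}N+O(\sqrt N)$ gadgets alive at time $t$.

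**Lemma 5.** *For suitable $C_1$ and all large $N$,*

$$
|S_t^\pm-M|\le M/4\quad\text{and}\quad u_t=O(\sqrt N)\qquad\text{whenever }W<t\le T:=\frac M{8c}.
$$

*Proof.* **Start-up.** We show by induction that for $0\le t\le W+1$:

1. round $t$ is regular if $t\ge1$, and $u_t=O(\sqrt N)$;
2. $S_t^\pm=M_t+o(N)$ and $S_t^+-S_t^-=O(\sqrt N)$;
3. dead stores are zero, and alive stores of the same sign have a common value;
4. all latches are zero if $t\le W$, and dead latches are zero if $t=W+1$.

These statements hold at $t=0$. For $t\ge1$, statements 2 and 3 imply that the common value is $\eta^{t-W}+o(1)$.

Suppose round $t$ is new. By (G2), each thread receives a fraction $1/K+O(N^{-1/2})$ of the previously alive stores of each sign. Hence

$$
m_k'=\frac{S^+_{t-1}-S^-_{t-1}}K+O(\sqrt N)=O(\sqrt N)\qquad\text{for all }k .
$$

If the round is not new, all alive stores stay at home. Then $m_1'=S_{t-1}^+$, $m_2'=-S_{t-1}^-$, and $m_k'=0$ for $k\ge3$.

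In both cases the definition of $I_t$ gives $X^\pm=M_t+o(N)$ and $X^+-X^-=O(\sqrt N)$. Lemma 2 proves statements 1 and 2. The term $c/K$ in (9) cancels in $S_t^+-S_t^-$, so the implied constants do not depend on $C_1$.

All latches are zero before the round, so $\hat r=0$ in (8). Alive stores of the same sign therefore receive the same value. For $t=1$, every store at home is alive, which proves statement 3.

For $t\ge2$, suppose that $\zeta^\sigma\ge0$. By (8), every alive store of sign $\sigma$ keeps at least a fraction $(K-1)/(h+K)\ge2\eta$ of its value. Then $S_t^\sigma\ge2M_t-o(N)$, contradicting statement 2. So $\zeta^\pm<0$, and dead stores at home stay at zero. This proves statement 3. Statement 4 follows from Lemma 3.

In particular, every ideal gadget has a zero latch and $s_W=1+o(1)$ after round $W$, as Lemma 4 requires.

**Later rounds.** For $W+2\le t\le T$, we show by induction that round $t$ is regular, that dead gadgets are entirely zero, and that the bounds of the lemma hold.

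Before the round, only alive stores carry mass, and they stay at home. So $X^\pm=S_{t-1}^\pm$ and $m_k'=0$ for $k\ge3$, and Lemma 2 applies. The second part of (9) is now a contraction. It keeps $u_t=O(\sqrt N)$ with a constant independent of $t$ and $C_1$.

We now fix $C_1$ large enough for this constant and for the finitely many constants of the start-up phase. We also take it large enough that the first part of (9) gives $|S_t^\pm-S_{t-1}^\pm|\le c$. Then

$$
|S_t^\pm-M|\le o(N)+cT\le M/4 .
$$

Suppose that $\zeta^\sigma\ge0$. In the home view, an ideal gadget has $\hat r=r_{t-1}\ge4^{-W}$ by Lemma 4. By (8) and (G2), the ideal stores of sign $\sigma$ alone carry at least

$$
\big(K^{-R(3D+1)}N-2\sqrt N\big)\frac{\theta\,4^{-W}}{h+K}=\eta N-o(N)\ge4M-o(N).
$$

This contradicts $S_t^\sigma\le5M/4$. Hence $\zeta^\pm<0$.

A dead store at home has $s_{t-1}=0$ and $\hat r=0$, so it stays at zero by (8). Dead stores elsewhere are zero by regularity, and dead latches stay at zero by Lemma 3. ∎

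*Proof of Theorem 1.* All constants are now fixed, and we let asymptotic notation depend on them. A module has $\Theta(N)$ coordinates, fewer features than coordinates, and initial objective $\Theta(N^2)$. On the good event, Lemma 5 shows that its objective is at least

$$
c\,(S_t^++S_t^-)\ge cM=\Omega(N^{3/2})\qquad\text{for }W<t\le T=\Omega(\sqrt N).
$$

The objective is nonincreasing, so the bound also holds for $t\le W$.

There are at most $R^W$ possibilities for the first $W$ entries of a fair schedule. For each of them take $J_0$ copies of its module, where $R^W(1-\pi_0)^{J_0}\le0.01$. Place all modules on disjoint coordinates and features. Choose $N=\Theta(n)$, and pad to $n$ coordinates with zero columns whose variables have cost zero and start at zero.

Iteration (2) acts on each module separately, and the good events are independent. With probability at least $0.99$, every possible beginning of the schedule has a good module. Each module has nonnegative objective with minimum zero. Hence every fair schedule has $\varepsilon_t=\Omega(n^{3/2})$ for $t\le T$, while $\varepsilon_0=\Theta(n^2)$. This is the first claim.

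For the second claim, use a single module built for the cyclic schedule, and assume the good event. After $O(\log N)$ rounds, all timer outputs are zero and all clocks are at most one. From then until round $T$, the bound $u_t=O(\sqrt N)$ and the box constraints give

$$
\varepsilon_t=c\,(S_t^++S_t^-)+O(N).
$$

By Lemma 5, this stays between $(\frac32-o(1))cM$ and $(\frac52+o(1))cM$. It therefore does not halve during these $\Omega(\sqrt n)$ rounds. ∎

### A.3 Proof of Theorem 2

In this section $C'$ denotes absolute constants. The Gaussian width of a set is $w(\mathcal S)=\mathbb E\sup_{u\in\mathcal S}\langle\mathbf g,u\rangle$, where $\mathbf g$ is a standard Gaussian vector.

We use the following inequality of Krahmer, Mendelson and Rauhut [13, Theorem 3.5(a)]. For a set $\mathcal V$ of matrices, a vector $\boldsymbol\epsilon$ of independent random signs, and $\nu\ge1$,

$$
\Big\|\sup_{V\in\mathcal V}\|V\boldsymbol\epsilon\|\Big\|_{L_\nu}\le C'\Big(\gamma_2(\mathcal V,\|\cdot\|_{\rm op})+\sup_{\mathcal V}\|V\|_F+\sqrt\nu\,\sup_{\mathcal V}\|V\|_{\rm op}\Big). \tag{11}
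$$

Here $\gamma_2$ is Talagrand's functional. By the majorizing measure theorem, $\gamma_2(\mathcal S,\|\cdot\|_2)\le C'w(\mathcal S)$. See [14] for this theorem and for the inequalities of Sudakov–Fernique and Dudley.

**Lemma 6.** *Let $\mathcal S\subset\mathbb R^n$ be a fixed compact set within the ball of radius $\varrho$ about the origin. Let $B$ come from a random partition, and let $\nu\ge1$. With probability at least $1-e^{-\nu}$,*

$$
\sup_{u\in\mathcal S}\|Bu\|\le C'\sqrt K\,\big(w(\mathcal S)+\varrho\sqrt\nu\big).
$$

*Proof.* The columns of $B$ are independent and centered. By symmetrization, the $L_\nu$ norm of the supremum is at most twice that of $\sup_{u\in\mathcal S}\|B\operatorname{diag}(u)\boldsymbol\epsilon\|$.

Condition on $B$. For every $u$,

$$
\|B\operatorname{diag}(u)\|_{\rm op}\le\|B\operatorname{diag}(u)\|_F\le\sqrt K\|u\| .
$$

The map $u\mapsto B\operatorname{diag}(u)$ is linear, so the $\gamma_2$ term in (11) is at most $C'\sqrt K\,w(\mathcal S)$. Both radii in (11) are at most $\sqrt K\varrho$. Markov's inequality for the $\nu$th moment completes the proof. ∎

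*Proof of Theorem 2.* Define

$$
\Psi(y)=\arg\min_\alpha\{F(\alpha)-\langle y,\alpha\rangle\}-\alpha^\star .
$$

This map is $1/\mu$-Lipschitz, satisfies $\Psi(0)=0$, and does not depend on the pool. Since $B_t^\top z_t\in\partial F(\alpha^t)$, we have $\alpha^t-\alpha^\star=\Psi(B_t^\top z_t)$ for all $t\ge1$.

Fix a level $E=2^{-j}\varepsilon_0$, and put $\tau=\sqrt{E/\kappa}$ and $\varrho=\sqrt{2E/\mu}$. For a member of the pool with matrix $B'$, let

$$
\mathcal S(B')=\{\Psi(B'^\top z):\|z\|\le\tau\}\cap\{u:\|u\|\le\varrho\}.
$$

*Width.* By the Sudakov–Fernique inequality,

$$
w(\mathcal S(B'))\le\frac1\mu\,\mathbb E\sup_{\|z\|\le\tau}\langle\mathbf g,B'^\top z\rangle\le\frac\tau\mu\|B'\|_F\le\frac{\tau\sqrt{nK}}\mu .
$$

The set also lies in the image of a $dK$-dimensional ball of radius $\tau$ under a map with Lipschitz constant $\sqrt{nK}/\mu$. Since $\kappa\mu\ge1$ and $K\le n$, we have $\tau\sqrt{nK}/\mu\le n\varrho$. Its covering number at scale $s$ is therefore at most $(1+4n\varrho/s)^{dK}$. Dudley's integral gives the second bound

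$$
w(\mathcal S(B'))\le C'\varrho\sqrt{dK\log(2n)} .
$$

*A uniform event.* Let $B$ belong to another member of the pool. It is independent of $\mathcal S(B')$. Apply Lemma 6 conditionally on $B'$, with $\nu=\log(eR^2J/\delta)$. Take a union bound over the $J$ levels and all ordered pairs of distinct members. With probability at least $1-\delta$, all of them satisfy

$$
\tau\sup_{u\in\mathcal S(B')}\|Bu\|\le C'E\left(\min\Big\{\frac{K\sqrt n}{\kappa\mu},\sqrt{\frac{dK^2\log(2n)}{\kappa\mu}}\Big\}+\sqrt{\frac{K\nu}{\kappa\mu}}\right)\le\frac E2 . \tag{12}
$$

The last step holds when the constant $C$ in $\kappa$ is large enough. This event does not involve the schedule.

*Halving.* Suppose $\varepsilon_{t_0}\le E$. By (4), $\sum_{t>t_0}\|z_t\|^2\le E$. Among the next $\lceil2\kappa\rceil+1$ switches, at least $2\kappa$ satisfy $t-1>t_0$. The sum of $\|z_{t-1}\|^2+\|z_t\|^2$ over these switches is at most $2E$. One of them therefore has $\|z_{t-1}\|\le\tau$ and $\|z_t\|\le\tau$.

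Strong convexity gives $\|\alpha^{t-1}-\alpha^\star\|\le\varrho$, so $\alpha^{t-1}-\alpha^\star\in\mathcal S(B_{t-1})$. By (4) and (12),

$$
\varepsilon_t\le\tau\,\|B_t(\alpha^{t-1}-\alpha^\star)\|\le E/2 .
$$

The error is nonincreasing, which completes the proof. ∎
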